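# LINEAR COMPLEMENTARITY PROBLEMS OVER SYMMETRIC CONES: UNIVERSALITY OF COPOSITIVE $\mathbf Q$-TRANSFORMATIONS AND THE GAP BETWEEN $\mathbf Q$ AND $\mathbf Q_b$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A copositive transformation has nonempty bounded solution sets for all right-hand sides (class $\mathbf Q_b$) exactly when it belongs to $\mathbf R_0$. We show that mere solvability (class $\mathbf Q$) behaves very differently. Let $L$ be an $\mathbf R_0$-transformation over a symmetric cone $\mathcal K$ of dimension $n$, or any matrix if $\mathcal K$ is an orthant. We construct a copositive transformation over $\mathcal K\times\mathbb R^N_+$, $N\le 22n$, which is not in $\mathbf R_0$ and is in $\mathbf Q$ exactly when $L$ is. We then prove that recognizing copositive $\mathbf Q$-transformations is $\Pi_2^p$-complete over orthants. It is $\forall\exists\mathbb R$-complete over products of an orthant with three-dimensional Lorentz cones, or with two semidefinite cones. Over the same cones, we determine the complexity of $\mathbf Q_b$, of García's class, and of the largest class on which $\mathbf Q$ and $\mathbf Q_b$ coincide.

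**Key words:** Euclidean Jordan algebra, linear complementarity problem, copositive transformation, $\mathbf Q$-transformation, $\mathbf Q_b$-transformation, García's transformation, computational complexity.

## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$. Given a linear map $L:\mathbb V\to\mathbb V$ and $q\in\mathbb V$, the problem $\mathrm{LCP}(L,\mathcal K,q)$ asks for $x$ such that
$$x\in\mathcal K,\qquad y=L(x)+q\in\mathcal K,\qquad\langle x,y\rangle=0.$$
We write $\mathrm{SOL}(L,\mathcal K,q)$ for its solution set. The map $L$ is in $\mathbf Q$ if this set is nonempty for every $q$, in $\mathbf Q_b$ if it is always nonempty and bounded, and in $\mathbf R_0$ if it is $\{0\}$ for $q=0$.

Many characterizations of $\mathbf Q$ rest on showing that, within some class, solvability forces boundedness. Over the orthant this holds for nonnegative matrices [14], $P_0$-matrices [1], $L$-matrices [16] and symmetric copositive matrices [7]. López, López and Ramírez [10] introduced a class $\mathbf F$ on which $\mathbf Q=\mathbf Q_b$ over every symmetric cone. They also studied García's class $\mathbf G$ [5], which contains the copositive transformations and on which $\mathbf Q_b=\mathbf R_0$.

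This leaves the transformations of $\mathbf G$ that lie in $\mathbf Q\setminus\mathbf Q_b$. Jeter and Pye [8] found a semimonotone example, answering a question of Pang, and Murthy, Parthasarathy and Ravindran [13] found a copositive one. One might hope that these are exceptions of a describable kind, so that enlarging $\mathbf F$ would eventually give a simple test for $\mathbf Q$ among copositive maps.

Our purpose is to show that the exceptions are as complicated as the general problem. Theorem 3.1 turns every $L\in\mathbf R_0$ over a symmetric cone, and every matrix over an orthant, into a copositive $\widehat L\notin\mathbf R_0$ with $\widehat L\in\mathbf Q$ if and only if $L\in\mathbf Q$. It adds only linearly many scalar variables. Moreover, $\widehat L$ is a cone-preserving map plus a skew-symmetric one.

Theorem 5.1 measures the resulting gap. For copositive matrices, $\mathbf Q_b$ is recognizable in coNP, whereas recognizing $\mathbf Q$ is $\Pi_2^p$-complete, even when $M+M^\top$ is entrywise nonnegative. Over products of an orthant with three-dimensional Lorentz cones, or with two semidefinite cones, the corresponding classes are $\forall\mathbb R$ and $\forall\exists\mathbb R$. The same theorem treats $\mathbf Q_b$ without copositivity, the class $\mathbf G$ itself, and the largest class on which $\mathbf Q=\mathbf Q_b$.

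Earlier work on recognizing $\mathbf Q$ includes a finite homological test [15] and characterizations in low dimension [6] or under structural assumptions [17]. Recently, surjectivity of square ReLU networks was shown to be $\Pi_2^p$-complete, even for proper maps of degree zero [21]. Our duplication of variables in Lemma 3.2 is in the spirit of imitation games [11], and the encoding of constraints by copositive forms goes back to Motzkin and Straus [12].

Section 2 collects preliminaries. Section 3 proves the copositive embedding. Section 4 constructs the $\mathbf R_0$-transformations to which it is applied, and Section 5 derives the complexity results.

## 2. Preliminaries

### 2.1. Euclidean Jordan algebras review

We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, with norm $\|\cdot\|$. The unit is $e$, the largest absolute eigenvalue of $x$ is $\|x\|_\infty$, and $x\preceq y$ means $y-x\in\mathcal K$. For real $t$, put $t^\pm=\max\{\pm t,0\}$. The following facts are standard [4].

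- Every $x$ has a decomposition $\sum_i\lambda_ic_i$ in a Jordan frame. If $\lambda_j$ is a simple eigenvalue, then $c_j$ belongs to every such frame.
- Primitive idempotents have trace and norm $1$. An element is in $\mathcal K$ if and only if its inner product with each of them is nonnegative.
- If $x\in\mathcal K$, then $\|x\|\le\operatorname{tr}x$. Orthogonal elements of $\mathcal K$ decompose in a common frame.

### 2.2. Linear transformations review

A map $L$ is *copositive* if $\langle L(x),x\rangle\ge0$ on $\mathcal K$. It is in $\mathbf G$ if $\mathrm{SOL}(L,\mathcal K,d)=\{0\}$ for some $d\in\operatorname{int}\mathcal K$. Copositive maps have this property for every such $d$. We say that $L\in\mathbf Q$ *with bound* $C$ if every $\mathrm{LCP}(L,\mathcal K,q)$ has a solution with $\|x\|\le C\|q\|$.

**Proposition 2.1.**

(a) *$\mathbf Q_b=\mathbf Q\cap\mathbf R_0$, and $\mathbf G\cap\mathbf Q_b=\mathbf G\cap\mathbf R_0$.*

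(b) *If $L\in\mathbf Q$, and either $L\in\mathbf R_0$ or $\mathcal K$ is an orthant, then $L\in\mathbf Q$ with some bound.*

*Proof.* For (a), see [9] and [10, Lemma 3.2 and Corollary 4.7].

(b): If solutions $x^k$ for $q^k$ satisfy $\|q^k\|/\|x^k\|\to0$, then a limit point of $x^k/\|x^k\|$ contradicts $\mathbf R_0$. Over an orthant, the nonsingular complementary cones of a $\mathbf Q$-matrix have a closed dense union, so they cover the space. On each of them a solution is linear in $q$. □

### 2.3. Complexity classes review

Inputs are rational, and reductions are polynomial-time many-one. We consider three families of cones, with the dimensions part of the input:
$$\text{(I) }\ \mathbb R^m_+,\qquad\text{(II) }\ \mathbb R^m_+\times(\mathcal S^2_+)^n,\qquad\text{(III) }\ \mathbb R^m_+\times\mathcal S^n_+\times\mathcal S^n_+.$$
Here $\mathcal S^2_+$ is the three-dimensional Lorentz cone, up to a rational change of coordinates. Let $\Pi$ denote $\Pi_2^p$ for (I), and $\forall\exists\mathbb R$ for (II) and (III). The latter class consists of the problems reducible to the truth of universal–existential sentences over the reals.

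We use two complete problems.

- *Boolean sentences* $\forall u\in\{0,1\}^k\ \exists v\in\{0,1\}^l:\varphi(u,v)$, with $\varphi$ in 3-CNF. Deciding their truth is $\Pi_2^p$-complete [20].
- *Real sentences* $\forall u\in[-1,1]^k\ \exists v\in[-1,1]^l:f(u,v)\ge0$, with $f$ an integer polynomial whose powers are written as products. Deciding their truth is $\forall\exists\mathbb R$-complete [18].

**Proposition 2.2.** *Over each family, the recognition of $\mathbf Q$, of $\mathbf Q_b$ and of the complement of $\mathbf G$ is in $\Pi$. The recognition of $\mathbf R_0$ is in* coNP *for* (I), *and in $\forall\mathbb R$ for* (II) *and* (III).

*Proof.* For (II) and (III), write out the definitions, representing cone elements as squares.

For (I), the existence of a solution, or of a nonzero solution, is in NP. A matrix $M$ is outside $\mathbf Q$ when some $q$ avoids all complementary cones. It is in $\mathbf G$ when some $d>0$ avoids all those with nonempty index set. Both witness sets are open, and their boundaries lie in the hyperplanes spanned by columns of $[I,-M]$. A nonempty witness set therefore contains a full-dimensional cell of this arrangement, and hence a rational point of polynomial size [19, Section 10.2]. □

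## 3. Universality of copositive $\mathbf Q$-transformations

**Theorem 3.1.** *Let $\mathbb V$ be a Euclidean Jordan algebra of dimension $n$, let $L:\mathbb V\to\mathbb V$ be linear, and let $C\ge1$. There is a linear map $\widehat L$ on $\mathbb V\times\mathbb R^N$, $N\le22n$, with the following properties over $\mathcal K\times\mathbb R^N_+$.*

(a) *$\widehat L$ is the sum of a cone-preserving map and a skew-symmetric map, hence copositive, and $\widehat L\notin\mathbf R_0$.*

(b) *If $L\notin\mathbf Q$, then $\widehat L\notin\mathbf Q$.*

(c) *If $L\in\mathbf Q$ with bound $C$, then $\widehat L\in\mathbf Q$.*

*In particular, if $L\in\mathbf R_0$ or $\mathcal K$ is an orthant, then for all sufficiently large $C$,*
$$L\in\mathbf Q\iff\widehat L\in\mathbf Q\setminus\mathbf Q_b.$$
*Over the families* (I)–(III), *$\widehat L$ is computable in polynomial time from rational $L$ and $C$.*

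The difficulty is that every added variable brings a new, arbitrary coordinate of $q$. We shall arrange that a solution of rank at most one exists for an auxiliary problem unless all eigenvalues of its right-hand side are nearly equal. In that remaining region the auxiliary problem reproduces $L$.

### 3.1. Restricting the support

Let $W=(W_1,W_2)$ be a linear map on $\mathbb V\times\mathbb R^\ell$ that preserves $\mathcal K\times\mathbb R^\ell_+$ and satisfies $W_2(X,x)\ge x$ on this cone. Fix a graph on $\{1,\dots,\ell\}$ without isolated vertices, and let $\Gamma$ be twice its adjacency matrix. Call $(X,x)$ *admissible* if the support of $x$ contains no edge. Define
$$\widehat L(X,x,\tau)=\big(W_1(X,x),\ \ W_2(X,x)+\Gamma\tau-\tau,\ \ W_2(X,x)\big).\tag{1}$$

**Lemma 3.2.** *The map* (1) *has property* (a) *of Theorem 3.1. It is in $\mathbf Q$ if and only if the complementarity problem for $W$ has an admissible solution for every right-hand side.*

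*Proof.* Subtracting the skew-symmetric map $(X,x,\tau)\mapsto(0,-\tau,x)$ leaves a cone-preserving map. The point $(0,0,\mathbf 1)$ solves the homogeneous problem. This gives (a).

Given $(q,q',q'')$, let $(X,x)$ be an admissible solution for $W$ and $(q,\min\{q',q''\})$. Put $\tau_i=(q_i'-q_i'')^+$ on the support of $x$, and $\tau_i=0$ elsewhere. Then $(\Gamma\tau)_i=0$ on that support, and $\tau_i>0$ implies $W_2(X,x)_i+q_i''=0$. Thus $(X,x,\tau)$ solves the problem for $\widehat L$ and $(q,q',q'')$.

Conversely, let $(X,x,\tau)$ solve the problem for $\widehat L$ and $(q,q''+\mathbf 1,q'')$. Put $w=W_2(X,x)+q''\ge0$. If $x_i>0$, then $\tau_i=w_i+1+(\Gamma\tau)_i>0$, so $w_i=0$. An edge $ij$ in the support would give $\tau_i>2\tau_j>4\tau_i$, which is impossible. Hence $(X,x)$ is an admissible solution for $(q,q'')$. □

### 3.2. The auxiliary transformation

Choose dual bases $(f_i)$ and $(g_i)$ of $\mathbb V$ with $\|f_i\|_\infty,\|g_i\|_\infty\le1$. An orthonormal basis will do, and for symmetric matrices so will the standard rational basis and its dual. Multiplying $L$ by a positive scalar and enlarging $C$ accordingly, we may assume that $\|L^\top g_i\|_\infty\le\frac12$, and that the bound in (c) reads $\operatorname{tr}X\le C\|q\|_\infty$.

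Put $m=4n+1$. Let $(B_k,D_k)$, $k<m$, list each of the $2n$ pairs $\pm\frac12(f_i,\ g_i+L^\top g_i)$ twice, and put $B_m=D_m=0$. Then
$$\|B_k\|_\infty\le\tfrac12,\quad\|D_k\|_\infty\le\tfrac34,\quad\sum_kB_k=\sum_kD_k=0,\quad\sum_k\langle D_k,X\rangle B_k=X+L(X).\tag{2}$$

Let $\widetilde{\mathbb V}=\mathbb V\times\mathbb R^m$, with cone $\widetilde{\mathcal K}$ and unit $\tilde e$. For $Z=(X,u)$, define
$$G(Z)=\Big(2\operatorname{tr}(X)e-X+\sum_ku_k\big((2-\tfrac1m)e+B_k\big),\ \ \big(\langle2e+D_k,X\rangle+2\sum_lu_l-u_k\big)_{k\le m}\Big).$$
For $b=(b_0,b_1,\dots,b_m)\in\widetilde{\mathbb V}$, with $b_0\in\mathbb V$, put
$$q(b)=\Big(\frac1m\sum_{k=1}^mb_k\Big)e-\sum_{k=1}^mb_kB_k-b_0.$$

**Lemma 3.3.**

(a) *Every primitive idempotent $c$ of $\widetilde{\mathbb V}$ satisfies $G(c)\succeq c+\frac54(\tilde e-c)$ and $\langle G(c),c\rangle=1$. In particular, $G(Z)\succeq Z$ on $\widetilde{\mathcal K}$.*

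(b) *The last $m$ coordinates of $G(X,u)-b$ vanish if and only if*
$$u_k=\frac2{2m-1}\sum_lv_l-v_k,\qquad\text{where }v_k=b_k-\langle2e+D_k,X\rangle.\tag{3}$$
*In that case its $\mathbb V$-component is $L(X)+q(b)$.*

*Proof.* (a): Either $c\in\mathbb V$, or $c$ is a coordinate vector of $\mathbb R^m$. Both $(2-\frac1m)e+B_k$ and $2e+D_k$ dominate $\frac54e$, because $m\ge5$. The claim follows by inspection.

(b): Formula (3) solves the equations $2\sum_lu_l-u_k=v_k$. It gives
$$\sum_ku_k\big((2-\tfrac1m)e+B_k\big)=\Big(\frac1m\sum_kv_k\Big)e-\sum_kv_kB_k.$$
Now substitute for $v_k$ and use (2). □

Fix a Jordan frame $e_1,\dots,e_r$ of $\mathbb V$. Complete it by the coordinate vectors $e_{r+1},\dots,e_p$ of $\mathbb R^m$, where $p=r+m$. Indices $j+1$ are read modulo $p$. Put $\pi(j)=j+1$ for $r\le j<p$, and $\pi(j)=r+1$ otherwise. Thus $\pi$ permutes $r+1,\dots,p$ cyclically. Set
$$\eta=\frac1{100Cp^2},\qquad\varepsilon=\eta\,(2p)^{-p-1}.$$

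We define $W$ on $\widetilde{\mathbb V}\times\mathbb R^p$ by writing $(Y,w)=W(Z,s)-(b,\beta)$ as
$$\begin{aligned}Y&=G(Z)+\sum_js_j\big(2\tilde e-(1+\varepsilon)e_{j+1}\big)-b,\\ w_j&=\langle e_j,G(Z)-\varepsilon Z\rangle+\langle e_{\pi(j)},Z\rangle+2\sum_is_i-s_j-\beta_j.\end{aligned}\tag{4}$$
A *solution of* (4) means a solution of the corresponding complementarity problem.

The scalar variables are $x=(u,s)$. Join each coordinate of $s$ to every other coordinate of $x$. Admissibility then means that either $s=0$, or $u=0$ and $s$ has one nonzero entry. By Lemma 3.3(a), $W$ satisfies the hypotheses of Section 3.1. We define $\widehat L$ by (1). It has $N=2(m+p)\le22n$ scalar variables.

**Lemma 3.4.** *If $L\notin\mathbf Q$, then* (4) *has no admissible solution for some $(b,\beta)$.*

*Proof.* Let $\mathrm{LCP}(L,\mathcal K,q^*)$ be unsolvable. For small $\theta>0$, take $b_0=e+\theta\sum_{i\le r}i\,e_i$. The $B_k$ span $\mathbb V$ and come in opposite pairs. We can therefore choose $b_1,\dots,b_m=1+O(\theta)$, with mean $1$ and $b_m=1$, so that $q(b)=\theta q^*$. Put $\beta_j=\langle b,e_j\rangle$. For small $\theta$, all $\beta_j$ are positive, and
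$$\beta_p<\beta_1<\dots<\beta_r,\qquad(1-\varepsilon)\beta_j<\beta_{j+1}\quad\text{for all }j.\tag{5}$$
Suppose that $(X,u,s)$ is an admissible solution.

*Case $u\ne0$.* Here $s=0$. If $j>r$ and $\langle e_j,Z\rangle>0$, then $\langle e_j,Y\rangle=0$, so
$$0\le w_j=\langle e_{\pi(j)},Z\rangle-\varepsilon\langle e_j,Z\rangle.$$
Following the cycle $\pi$ shows that $u>0$. By Lemma 3.3(b), $X$ solves $\mathrm{LCP}(L,\mathcal K,\theta q^*)$, a contradiction.

*Case $u=0$.* Let $\sigma=s_j\ge0$ be the only possibly nonzero entry of $s$. Write $X_i=\langle e_i,Z\rangle$ and $Y_i=\langle e_i,Y\rangle$. By (4),
$$w_i\le Y_i-\varepsilon X_i\qquad\text{whenever }\sigma=0\text{ or }i\ne j+1.\tag{6}$$
The $\mathbb V$-component of $Z+Y$ is $\sum_{i\le r}\lambda_ie_i$, where $\lambda_i=2\operatorname{tr}X+2\sigma-\beta_i$, except that $(1+\varepsilon)\sigma$ is subtracted when $i=j+1$. If $\lambda_i$ is simple, then $e_i$ belongs to a common frame of $X$ and the $\mathbb V$-component of $Y$, so $X_iY_i=0$. If (6) also applies, it follows that $X_i=0$.

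Suppose first that $\sigma=0$ or $e_{j+1}\notin\mathbb V$. The preceding observation applies to every $i\le r$, so $X=0$. If $\sigma=0$, then $Y=-b\notin\widetilde{\mathcal K}$. If $\sigma>0$, then $w_j=0$ gives $\sigma=\beta_j$, and $Y_{j+1}=(1-\varepsilon)\beta_j-\beta_{j+1}<0$.

It remains to consider $\sigma>0$ with $j<r$ or $j=p$. Since $D_m=0$, we have $\langle e_i,G(Z)\rangle=2\operatorname{tr}X-X_i$ for $i=j,j+1$. Using $w_j=0$, we obtain
$$0\le Y_{j+1}-w_j=(1+\varepsilon)X_j-X_{j+1}-\varepsilon\sigma+\beta_j-\beta_{j+1}.$$
By (5), $X_j>0$, and hence $j<r$. But then $\lambda_j$ is simple by (5), and (6) applies to $i=j$. Thus $X_j=0$, a contradiction. □

**Lemma 3.5.** *Suppose that the largest of the eigenvalues of $b$ and the entries of $\beta$ is $1$, and that* (4) *has no admissible solution. Then $b\succeq(1-\eta)\tilde e$.*

*Proof.* Take a spectral decomposition $b=\sum_{k\le p}(1-d_k)c_k$, and write $\beta_j=1-\delta_j$. All $d_k$ and $\delta_j$ are nonnegative. We try two kinds of rank-one candidates.

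Suppose $d_k\le\frac15$, and try $Z=(1-d_k)c_k$, $s=0$. By Lemma 3.3(a), $Y\in\widetilde{\mathcal K}$, $\langle Y,Z\rangle=0$, and
$$w_j\ge(1-d_k)\Big(1-\varepsilon+\tfrac14\big(1-\langle c_k,e_j\rangle\big)\Big)-\beta_j.$$
Some $w_j$ must be negative. Hence
$$\delta_j+\tfrac15\big(1-\langle c_k,e_j\rangle\big)<d_k+\varepsilon\qquad\text{for some }j.\tag{7}$$

Suppose $\delta_j\le\frac12$, and try $Z=0$, $s_j=\beta_j$, with the other entries of $s$ zero. Then $w\ge0$ and $w_j=0$, so $Y\notin\widetilde{\mathcal K}$. A primitive idempotent $c$ with $\langle Y,c\rangle<0$ satisfies
$$\sum_kd_k\langle c_k,c\rangle+\tfrac12\big(1-\langle c,e_{j+1}\rangle\big)<\delta_j+\varepsilon.\tag{8}$$

Put $\mu_i=2\varepsilon(2p)^i$, so that $\mu_p\le\eta$. We claim that if $i<p$ and $\delta_j+\varepsilon\le\mu_i$, then $\delta_{j+1}+\varepsilon\le\mu_{i+1}$, and some $k$ satisfies $d_k\le\eta$ and $\langle c_k,e_{j+1}\rangle>\frac12$.

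Take $c$ from (8), and choose $k$ with $\langle c_k,c\rangle\ge1/p$. Then $d_k\le p\mu_i$, so $d_k+2\varepsilon\le\mu_{i+1}\le\eta$. Also $\|c-e_{j+1}\|^2\le4\eta$, which gives
$$\langle c_k,e_{j+1}\rangle\ge\frac1p-2\sqrt\eta\ge\frac4{5p}.$$
The index $j'$ supplied by (7) for this $k$ has $1-\langle c_k,e_{j'}\rangle<5\eta<\frac4{5p}$. The nonnegative numbers $\langle c_k,e_l\rangle$ sum to $1$, so $j'=j+1$. Now (7) proves the claim.

Some $\delta_j$ or some $d_k$ is zero. In either case, using (7) if necessary, we find $j$ with $\delta_j+\varepsilon\le\mu_0$. Applying the claim $p$ times assigns to every $e_l$ an idempotent $c_k$ with $d_k\le\eta$ and $\langle c_k,e_l\rangle>\frac12$. These $p$ idempotents are distinct, so every $d_k$ is at most $\eta$. □

*Proof of Theorem 3.1.* Parts (a) and (b) follow from Lemmas 3.2 and 3.4.

For (c), suppose that (4) has no admissible solution for some $(b,\beta)$. Since zero is not a solution, we may rescale $(b,\beta)$ as in Lemma 3.5. Then $(1-\eta)\tilde e\preceq b\preceq\tilde e$, and
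$$\|q(b)\|_\infty\le(2+m/2)\eta\le p\eta.$$
Choose $X\in\mathrm{SOL}(L,\mathcal K,q(b))$ with $\operatorname{tr}X\le Cp\eta$. Define $u$ by (3), and put $s=0$. We have $|v_k-1|\le4Cp\eta$, so $|u_k-\frac1{2m-1}|\le12Cp\eta$. Therefore $\frac1{3p}\le u_k\le1$.

By Lemma 3.3(b), $Z$ and $Y$ are orthogonal elements of $\widetilde{\mathcal K}$. Finally,
$$w_j=\langle e_j,Y+b\rangle-\beta_j-\varepsilon\langle e_j,Z\rangle+\langle e_{\pi(j)},Z\rangle\ge-\eta-\varepsilon+\frac1{3p}>0.$$
This is an admissible solution, a contradiction. Lemma 3.2 now gives (c).

The equivalence follows from Proposition 2.1. The construction takes polynomial time, since $\varepsilon$ has $O(p\log p+\log C)$ bits when $C$ is an integer. □

## 4. $\mathbf Q_b$-transformations associated with quantified sentences

To apply Theorem 3.1 in polynomial time, we need hard instances that come with an explicit bound. Notation in this section is independent of Section 3.

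Let $r$ be even. Let $\mathbb V$ consist of the symmetric matrices of order $r$ that are (I) diagonal, (II) block diagonal with $2\times2$ blocks, or (III) arbitrary. Let $\mathcal K$ be its positive semidefinite cone and $e$ the identity matrix. A *sentence* is Boolean in case (I) and real otherwise.

**Theorem 4.1.** *From a sentence one can compute, in polynomial time, an order $r$, an integer $C_0$ and a transformation $L\in\mathbf R_0$ over $\mathbb R^4_+\times\mathcal K\times\mathcal K$ with the following properties. If the sentence is true, then $L\in\mathbf Q$ with bound $C_0$. If it is false, then $L\notin\mathbf Q$.*

### 4.1. A copositive form that evaluates the sentence

Write $X[i]$ for the $i$th diagonal $2\times2$ block of $X$, and $PX$ for the block-diagonal part of $X$. Put $\kappa=1/(16r^2)$. A *program* consists of the following data.

- A diagonal matrix $H$ of weights $h_i\in\{0,1,2\}$, with a positive weight in each block. We put $J=\{i:h_i=0\}$.
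- Linear forms $\varphi_l(X)$. Each involves only entries $X_{ij}$ of the diagonal blocks that share one positive value of $h_i+h_j$.
- A linear map $\xi(s,\zeta)$ from $\mathbb R\times\mathbb R^k$, $k\le r$, to diagonal matrices supported on $J$, such that $\|\xi(s,\zeta)\|\le|s|/(4r)$ whenever $\|\zeta\|_\infty\le|s|$.

Call $\xi$ *realizable* if some $X=PX\in\mathcal K$ satisfies
$$\det X[i]=0\ \ \forall i,\qquad\varphi_l(X)=0\ \ \forall l,\qquad X_{jj}=\xi_j^+\ \ \forall j\in J,\qquad\operatorname{tr}(HX)>0.$$

**Lemma 4.2.** *From a sentence one can compute a program in polynomial time such that:*

(a) *if the sentence is true, then $\xi(s,\zeta)$ is realizable whenever $s>0$ and $\|\zeta\|_\infty\le s$;*

(b) *if it is false, then some $\xi^*=\xi(1,\zeta^*)$ with $\|\zeta^*\|_\infty\le1$ is not realizable and has no entry in $(0,\kappa)$.*

*Proof.* Blocks have weights $(1,1)$ unless stated otherwise. The forms $\varphi_l$ impose the displayed zero entries and linear relations. One block is $\operatorname{diag}(t,0)$.

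*Boolean case.* Each variable has entries $z_i,\bar z_i$ with $z_i+\bar z_i=t$. An existential variable uses the block $\operatorname{diag}(z_i,\bar z_i)$. A universal variable uses blocks $\operatorname{diag}(\bar z_i,*)$ and $\operatorname{diag}(z_i,*)$ of weights $(1,0)$. The entries of $\xi$ at the two stars are $\kappa\zeta_i$ and $-\kappa\zeta_i$. Each clause has a block $\operatorname{diag}(g,0)$, and the sum of its literals is required to equal $t+g$.

Every realization has $t>0$. A positive $\zeta_i$ forces $z_i=t$, and a negative one forces $z_i=0$. Satisfying assignments give (a). For (b), encode a falsifying universal assignment by $\zeta^*\in\{\pm1\}^k$.

*Real case.* Introduce a variable for each intermediate value in the evaluation of $f$. These values have bounds of polynomial bit length. Rescale all variables affinely to $[0,1]$, add a slack variable for $f\ge0$, and express products through squares. The sentence now says that every $(z_1,\dots,z_k)\in[0,1]^k$ extends to a solution, with values in $[0,1]$, of a system of affine equations and equations $z_j=z_i^2$.

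Homogenize with $t$. Each variable has blocks $\operatorname{diag}(z_i,0)$ and $\operatorname{diag}(t-z_i,0)$. Each squaring has a block $\left(\begin{smallmatrix}t&z_i\\z_i&z_j\end{smallmatrix}\right)$. For $i=0,\dots,k$, with $z_0=0$, add a block
$$\begin{pmatrix}g&t+z_i\\t+z_i&*\end{pmatrix}$$
of weights $(2,0)$, with a common entry $g$. The entry of $\xi$ at the star is $\kappa s$ for $i=0$, and $\kappa(5s+3\zeta_i)/2$ otherwise.

Let $s>0$. If $t=0$, then all $z_i$ and $g$ vanish, so every realization has $t>0$. The last blocks are then singular exactly when $g=t^2/(\kappa s)$ and
$$(1+z_i/t)^2=(5+3\zeta_i/s)/2,\qquad i=1,\dots,k.$$
This is a bijection between $\zeta/s\in[-1,1]^k$ and $(z_i/t)_{i\le k}\in[0,1]^k$. Both claims follow. □

For $0<\theta<\kappa$, define a form $\psi$, nonnegative on $\mathcal K$, and a self-adjoint map $B$ by
$$\psi(X)=\theta\sum_i\det X[i]+\sum_l\varphi_l(X)^2+\|X-PX\|^2,\qquad\langle BX,X\rangle=\sum_{j\in J}X_{jj}^2+\psi(X).$$
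Choose an integer $\alpha\ge1$ that bounds $\|B\|$ for all such $\theta$. Put
$$N=2^{12}r\alpha^2,\qquad AX=N\operatorname{tr}(X)e+BX.$$

The map $A$ is the identity on $\ker P$. On the range of $P$, its coefficient of $\theta$ is half the blockwise adjugate, which is invertible. Thus $\det A$ is a nonzero polynomial in $\theta$ of degree at most $\dim\mathbb V$. Testing $\dim\mathbb V+1$ rational values, we fix $\theta$ so that $A$ is invertible.

For diagonal $\xi$ supported on $J$, write
$$S(\sigma,\xi,b)=\mathrm{SOL}(A,\mathcal K,\ b-N\sigma e-\xi).$$

**Lemma 4.3.**

(a) *$S(\sigma,\xi,b)$ is nonempty, and its elements satisfy $\operatorname{tr}X\le\max\{\sigma+\|b\|/(4\alpha),\ 2r\|\xi\|\}$.*

(b) *If $\sigma>0$, $\|\xi\|\le\sigma/(4r)$ and $\xi$ is realizable, then some element satisfies $\operatorname{tr}X\ge\sigma-\|b\|/(4\alpha)$.*

(c) *If $\xi^*$ is as in Lemma 4.2*(b), *then $\operatorname{tr}X<1$ on $S(1,\xi^*,0)$.*

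*Proof.* The function
$$\Phi(X)=N(\operatorname{tr}X-\sigma)^2+\sum_{j\in J}(X_{jj}-\xi_j)^2+\psi(X)+2\langle b,X\rangle$$
is coercive on $\mathcal K$, and its minimizers belong to $S(\sigma,\xi,b)$.

For any solution $X$, put $Y=N(\operatorname{tr}X-\sigma)e+BX-\xi+b$, so that $XY=0$. If $N(\operatorname{tr}X-\sigma)\ge\|b\|$, then $\langle X,Y\rangle=0$ gives $\sum_JX_{jj}(X_{jj}-\xi_j)\le0$. Hence
$$N(\operatorname{tr}X-\sigma)\ge\|b\|\ \Longrightarrow\ \sum_{j\in J}X_{jj}\le r\|\xi\|.\tag{9}$$

Expand $\|X-PX\|^2$ into squares of entries. Each term of $\psi$ is then homogeneous under $X\mapsto t^HXt^H$, of degree between $0$ and $8$. The determinants and the $\varphi_l^2$ have positive degree. Let $\psi'$ be the sum of the terms, each multiplied by half its degree. The equation $\langle Y,HX+XH\rangle=0$ reads
$$2N(\sigma-\operatorname{tr}X)\operatorname{tr}(HX)=\psi'(X)+\langle b,HX+XH\rangle.\tag{10}$$
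Here $0\le\psi'(X)\le4\psi(X)$, and the last term is at most $4\|b\|\operatorname{tr}X$ in absolute value.

(a): If the bound fails, (9) gives $\operatorname{tr}(HX)\ge\frac12\operatorname{tr}X>0$. Then (10) gives $N(\operatorname{tr}X-\sigma)\le4\|b\|$, a contradiction.

(b): Let $X$ minimize $\Phi$. We may assume that $\operatorname{tr}X<\sigma$. If $\|b\|\ge\sigma/(256r)$, then $Y\in\mathcal K$ gives
$$N(\sigma-\operatorname{tr}X)\le\|BX-\xi+b\|\le2\alpha\sigma+\|b\|\le2^{10}r\alpha\|b\|,$$
as required.

Otherwise, take a realization $X'$ of $\xi$. Replacing it by $t^HX't^H$ for a suitable $t>0$, we may assume that $\operatorname{tr}X'=\sigma$. From $\Phi(X)\le\Phi(X')$ we obtain
$$N(\operatorname{tr}X-\sigma)^2+\sum_{j\in J}(X_{jj}-\xi_j^+)^2+\psi(X)\le4\|b\|\sigma\le\frac{\sigma^2}{64r}.$$
Thus $\operatorname{tr}X\ge\frac78\sigma$ and $\sum_JX_{jj}\le\frac38\sigma$, so $\operatorname{tr}(HX)\ge\sigma/2$. Now (10) yields $N(\sigma-\operatorname{tr}X)\le20\|b\|$, which suffices.

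(c): Otherwise $\operatorname{tr}X=1$ by (a), and $\operatorname{tr}(HX)>0$ by (9). By (10), all determinants and all $\varphi_l$ vanish. Since $PX\in\mathcal K$,
$$0\le\langle Y,PX-X\rangle=-\|X-PX\|^2,$$
so $X=PX$. Therefore $Y$ is the diagonal matrix with entries $X_{jj}-\xi_j^*$ on $J$, plus $\theta/2$ times the blockwise adjugate of $X$.

The equation $XY=0$ now gives $X_{jj}(X_{jj}-\xi_j^*)=0$ for $j\in J$. If $X_{jj}=0$, then $Y_{jj}\ge0$ gives $\xi_j^*\le\theta/2<\kappa$, so $\xi_j^*\le0$. Thus $X$ realizes $\xi^*$, a contradiction. □

### 4.2. The transformation $L$

Choose an integer $C\ge\max\{10,r,N,\|A\|,\|A^{-1}\|\}$ of polynomial bit length. Put $M=C^5$ and $\varepsilon=1/M$.

The unknowns are complementary pairs $(x_i,y_i)$ in $\mathbb R_+$, $i=0,\dots,3$, and complementary pairs $(Z,Z')$ and $(X,Y)$ in $\mathcal K$. Abbreviate
$$\lambda=x_0+y_0,\qquad\rho=x_1-y_0,\qquad s=x_2-y_0,$$
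$$\ell_1=\operatorname{tr}X-x_2+\varepsilon(2x_1-y_0)-Mx_0,\qquad\ell_2=\operatorname{tr}Y+\varepsilon(2x_1-x_0)-M(y_0+x_2).$$
Let $\operatorname{dg}$ extract the first $k$ diagonal entries of a matrix. Consider the linear equations
$$x_1+y_1-\lambda=\beta_1,\qquad x_2+y_2-\lambda=\beta_2,\tag{11}$$
$$Z'-Z+se=a,\qquad Y-AX+\rho Ae/r+Nse+\xi\big(s,\operatorname{dg}(Z+Z')\big)=\tilde b,\tag{12}$$
$$x_3+\ell_1=-\gamma_1,\qquad y_3+\ell_2=-\gamma_2.\tag{13}$$

Put $\mathbf x=(x,Z,X)$ and $\mathbf y=(y,Z',Y)$. If $\mathbf x$ and all right-hand sides vanish, then (13) gives $y_0=0$, and then $\mathbf y=0$. The system can therefore be solved as $\mathbf y=L\mathbf x+q$, where $q$ is an invertible linear function of the right-hand sides. This defines $L$.

By complementarity, $Z+Z'$ is the matrix absolute value $|se-a|$. Put
$$\zeta=\operatorname{dg}(|se-a|-|a|),\qquad b=\tilde b-\xi(0,\operatorname{dg}|a|).$$
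Then $\|\zeta\|_\infty\le|s|$, and (12) says that
$$X\in S\big(\rho+s,\ \xi(s,\zeta),\ b-\rho Be/r\big).\tag{14}$$

A *state* is a complementary solution of (11) and (12). By (13), solutions of the LCP correspond to states at which
$$\Lambda:=\max\{\ell_1+\gamma_1,\ \ell_2+\gamma_2\}=0.$$
Call a state *upper* if $x_2=y_1=0$, and *lower* if $x_1=x_2=0$ or $y_2=0$. Every state is upper or lower.

**Lemma 4.4.** *Put $\nu=\|b\|+|\beta_1|+\beta_2^-$. Upper states satisfy $\max\{\ell_1,\ell_2\}\ge\varepsilon(\lambda+2\beta_1)$. Lower states satisfy*
$$\ell_1\le M\nu-\varepsilon\lambda,\qquad\ell_2\le M\nu-\varepsilon\lambda-x_2.$$
*If $x_1=x_2=0$, then $\nu$ may be replaced by $\|b\|$.*

*Proof.* In an upper state $x_1=\beta_1+\lambda$. Use $\ell_1$ if $x_0=0$, and $\ell_2$ if $y_0=0$.

For every state, (12), (14) and Lemma 4.3(a) give
$$\operatorname{tr}X\le\max\Big\{s+\rho+\frac{|\rho|}4+\|b\|,\ \frac{|s|}2\Big\},\qquad\operatorname{tr}Y\le2C^3\big(|\rho|+|s|+\|b\|\big).\tag{15}$$

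Let $x_1=x_2=0$, so that $\rho=s=-y_0$. If $y_0\ge\|b\|$, then $b+y_0(2Ne+Be/r)-\xi\in\mathcal K$. This forces $X=0$, because $\langle AX,X\rangle\ge N(\operatorname{tr}X)^2$. Together with (15), it shows that $\operatorname{tr}X\le\|b\|$ for every $y_0$. Also $\operatorname{tr}Y\le2C^3(2y_0+\|b\|)$. Both bounds follow.

Now let $y_2=0$, so that $x_2=\beta_2+\lambda$. Note that $x_1\le\lambda+|\beta_1|$.

- If $x_0=0$, then $s=\beta_2$ and $\rho\in\{-\lambda,\beta_1\}$. Hence $\operatorname{tr}X\le\beta_2+2\nu$ and $\ell_1\le3\nu-(1-\varepsilon)\lambda$.
- If $y_0=0$, then $s=x_2$ and $\rho=x_1$. Hence $\operatorname{tr}X\le x_2+2x_1+\|b\|$ and $\ell_1\le3\nu-(M-3)\lambda$.

In both cases $\lambda,x_1,|\rho|\le x_2+\nu$ and $|s|\le x_2+y_0$. Thus $\operatorname{tr}Y\le2C^3(2x_2+y_0+2\nu)$, which gives the bound on $\ell_2$. □

*Proof of Theorem 4.1.* By Lemma 4.4, every solution satisfies
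$$\lambda\le M^2\nu+M(|\gamma_1|+|\gamma_2|).$$
Equations (11)–(13) and (15) then bound the whole solution by $C_0\|q\|$, where $C_0$ is a power of $C$ with an absolute exponent. In particular, $L\in\mathbf R_0$. It remains to decide solvability.

*Suppose that the sentence is false.* For $\delta>0$, take
$$b=0,\qquad(\beta_1,\beta_2)=(\delta,1),\qquad\gamma_1=\gamma_2=-\varepsilon\delta.$$
Let $a$ be diagonal with $a_{ii}=(1-\zeta_i^*)/2$ for $i\le k$, so that $s=1$ gives $\zeta=\zeta^*$.

By Lemma 4.4, $\Lambda>0$ on upper states, and $\Lambda<0$ when $x_1=x_2=0$. Every solution therefore has $y_2=0$. If $L\in\mathbf Q$, the solutions stay bounded as $\delta\to0$. A limit point is a solution for $\delta=0$ with $y_2=0$.

At this limit $\nu=0$, so $\ell_2<0$ and $0=\ell_1\le-\varepsilon\lambda$. Hence $\lambda=x_1=0$ and $s=x_2=1$. By (14), $X\in S(1,\xi^*,0)$, and $\ell_1=0$ gives $\operatorname{tr}X=1$. This contradicts Lemma 4.3(c).

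*Suppose that the sentence is true,* and that $\Lambda$ has no zero for some right-hand side.

**Step 1: $\beta_1,\beta_2>0$.** Otherwise one of the following paths, parametrized by $t\in\mathbb R$ and with $x_0=0$, satisfies (11) and complementarity.

- If $\beta_1\le\min\{0,\beta_2\}$, take $(x_1,y_1)=(t^+,t^-)$, $y_0=|t|-\beta_1$ and $x_2=0$.
- If $\beta_2\le\min\{0,\beta_1\}$, take $(x_2,y_2)=(t^-,t^+)$, $y_0=|t|-\beta_2$ and $y_1=0$.

By Lemma 4.4, for large $T$ we have $\Lambda<0$ at all states over $t=-T$, and $\Lambda>0$ at all states over $t=T$.

Let $q_t$ be the right-hand side of the complementarity problem (14). For $|t|\le T$, its solutions are the fixed points of the map that projects $X-AX-q_t$ onto $\{X\in\mathcal K:\operatorname{tr}X\le R\}$, provided $R$ is large. Browder's theorem [2] states that a continuous family of self-maps of a compact convex set, parametrized by an interval, has a connected set of fixed points meeting both ends. On that set $\Lambda$ vanishes somewhere, a contradiction.

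**Step 2: $b$ is small.** Put $\delta=\beta_1$ and $\lambda_1=C^2(\|b\|+\delta)$. We follow three continuous branches of states. On each, $\Lambda$ has constant sign.

First take $x_1=x_2=y_0=0$, with $x_0\ge0$ arbitrary. Fix $X^0\in S(0,0,b)$ and put $Y^0=AX^0+b$. Since $\Lambda\to-\infty$ along this branch, its value at $x_0=0$ is negative:
$$\operatorname{tr}X^0<-\gamma_1,\qquad\operatorname{tr}Y^0<-\gamma_2.\tag{16}$$
In particular, $\gamma_1,\gamma_2<0$.

Next take the upper branch $x_0=0$, $y_0=\lambda\ge\lambda_1$. Here $\rho=\delta$ and $s=-\lambda$. Since $\|b-\delta Ae/r-\xi\|\le2\lambda$, we may choose $X=0$, and then $\operatorname{tr}Y\le2C^2\lambda$. Thus $\ell_2<0$ and $\ell_1=\varepsilon(2\delta+\lambda)$. As $\Lambda\to+\infty$, it is positive at $\lambda_1$. Hence $-\gamma_1<2\varepsilon\lambda_1$.

Finally take the upper branch $y_0=0$, $x_0=\lambda\ge\lambda_1$. Here $\rho=\delta+\lambda$ and $s=0$. We may choose $Y=0$ and $X=\rho e/r-A^{-1}b\in\mathcal K$, with $\operatorname{tr}X\le4\lambda$. Thus $\ell_1<0$ and $\ell_2=\varepsilon(2\delta+\lambda)$. As before, $-\gamma_2<2\varepsilon\lambda_1$.

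Combining these bounds with (16),
$$\|b\|=\|Y^0-AX^0\|\le2(C+1)\varepsilon\lambda_1\le4C^{-2}(\|b\|+\delta).$$
Consequently $\|b\|\le\delta$ and $-\gamma_1<\delta/4$.

**Step 3: a solution exists.** Take $x_0=y_1=y_2=0$, with $y_0=\lambda\ge0$. Along this branch $\rho=\delta$ and $s=\beta_2>0$, so problem (14) does not depend on $\lambda$. Its $\xi$ is realizable by Lemma 4.2(a), and $\|b-\delta Be/r\|\le2\alpha\delta$. Lemma 4.3(b) provides a solution with $\operatorname{tr}X\ge\beta_2+\delta/2$.

Keep this $X$ fixed. At $\lambda=0$ we have $\ell_1+\gamma_1\ge\delta/4>0$, whereas $\Lambda\to-\infty$ as $\lambda\to\infty$. So $\Lambda$ has a zero, a contradiction. □

## 5. Complexity results for symmetric cone LCPs

Let $\mathbf F_{\max}$ be the complement of $\mathbf Q\setminus\mathbf Q_b$. It is the largest class on which $\mathbf Q$ and $\mathbf Q_b$ coincide, and it contains the class $\mathbf F$ of [10].

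**Theorem 5.1.** *Let $\Pi=\Pi_2^p$ for the family* (I), *and $\Pi=\forall\exists\mathbb R$ for the families* (II) *and* (III). *Over each family:*

(a) *Recognizing $\mathbf Q_b$ is $\Pi$-complete, even among $\mathbf R_0$-transformations.*

(b) *Recognizing $\mathbf Q$ is $\Pi$-complete even among copositive transformations, indeed among sums of a cone-preserving and a skew-symmetric map. For* (I), *these are the matrices with $M+M^\top\ge0$ entrywise.*

(c) *Recognizing $\mathbf F_{\max}$ is* co-$\Pi$-*complete, even among copositive transformations.*

(d) *Recognizing $\mathbf G$ is* co-$\Pi$-*complete.*

*Proof.* The upper bounds follow from Propositions 2.1 and 2.2. Theorem 4.1 gives (a).

Apply Theorem 3.1 to the map $L$ and the bound $C_0$ of Theorem 4.1. Each family is closed under adding scalar variables. The resulting copositive map $\widehat L$ is not in $\mathbf R_0$, and it is in $\mathbf Q$ exactly when the sentence is true. This proves (b) and (c).

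For (d), let $e$ be the unit of the algebra of $\widehat L$, and add one scalar variable:
$$L'(t,x)=\big(-t,\ \widehat L(x)-te\big).$$
For an interior right-hand side $(d_0,d)$, a solution has $t=0$ or $t=d_0$. If $t=0$, copositivity forces $x=0$. A solution with $t=d_0$ exists exactly when the problem for $\widehat L$ and $d-d_0e$ is solvable. Every right-hand side has the form $d-d_0e$. Hence $L'\in\mathbf G$ if and only if $\widehat L\notin\mathbf Q$. □

**Corollary 5.2.** *Among copositive matrices, $\mathbf Q_b$ is recognizable in* coNP. *Unless the polynomial hierarchy collapses, no condition checkable in $\Sigma_2^p$ characterizes $\mathbf Q$ among them, and no condition checkable in $\Pi_2^p$ characterizes those for which $\mathbf Q$ implies $\mathbf Q_b$.*

*Proof.* The first claim follows from Propositions 2.1(a) and 2.2. Either characterization would give $\Sigma_2^p=\Pi_2^p$, by Theorem 5.1(b) or (c). □

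For comparison, unique solvability for all $q$ over an orthant is coNP-complete [3].

**Remark 5.3.** Two cases are not covered. Our constructions use scalar factors, so Theorem 5.1 makes no claim about a single cone $\mathcal S^n_+$. Also, over a nonpolyhedral cone, Theorem 3.1(c) says nothing about a $\mathbf Q$-transformation that has no linear bound; by Proposition 2.1(b), such a transformation lies outside $\mathbf R_0$.

## References

[1] Aganagić, M., Cottle, R.W.: A note on Q-matrices. Math. Program. **16**, 374–377 (1979).

[2] Browder, F.E.: On continuity of fixed points under deformations of continuous mappings. Summa Brasil. Math. **4**, 183–191 (1960).

[3] Coxson, G.E.: The P-matrix problem is co-NP-complete. Math. Program. **64**, 173–178 (1994).

[4] Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Clarendon Press, Oxford (1994).

[5] García, C.B.: Some classes of matrices in linear complementarity theory. Math. Program. **5**, 299–310 (1973).

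[6] Ghorbal, K., Kozaily, C.: On covering Euclidean space with Q-arrangements of cones. arXiv:2203.12333 (2022).

[7] Gowda, M.S.: On Q-matrices. Math. Program. **49**, 139–141 (1990).

[8] Jeter, M.W., Pye, W.C.: An example of a nonregular semimonotone Q-matrix. Math. Program. **44**, 351–356 (1989).

[9] Karamardian, S.: An existence theorem for the complementarity problem. J. Optim. Theory Appl. **19**, 227–232 (1976).

[10] López, J., López, R., Ramírez C., H.: Linear complementarity problems over symmetric cones: characterization of $\mathbf Q_b$-transformations and existence results. J. Optim. Theory Appl. **159**, 741–768 (2013). Statement numbers refer to the preprint.

[11] McLennan, A., Tourky, R.: Imitation games and computation. Games Econom. Behav. **70**, 4–11 (2010).

[12] Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math. **17**, 533–540 (1965).

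[13] Murthy, G.S.R., Parthasarathy, T., Ravindran, G.: A copositive Q-matrix which is not $R_0$. Math. Program. **61**, 131–135 (1993).

[14] Murty, K.G.: On the number of solutions to the complementarity problem and spanning properties of complementary cones. Linear Algebra Appl. **5**, 65–108 (1972).

[15] Naiman, D.Q., Stone, R.E.: A homological characterization of Q-matrices. Math. Oper. Res. **23**, 463–478 (1998).

[16] Pang, J.-S.: On Q-matrices. Math. Program. **17**, 243–247 (1979).

[17] Pratihar, S., Gowda, M.S., Sivakumar, K.C.: Linear complementarity properties of some classes of banded matrices. arXiv:2603.10322 (2026).

[18] Schaefer, M., Štefankovič, D.: Beyond the existential theory of the reals. Theory Comput. Syst. **68**, 195–226 (2024); arXiv:2210.00571, Corollary 1.3 and Section 2.3.

[19] Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986).

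[20] Stockmeyer, L.J.: The polynomial-time hierarchy. Theoret. Comput. Sci. **3**, 1–22 (1976).

[21] The complexity of ReLU network surjectivity. Preprint, arXiv:2612.24241 (2026).
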